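\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inn}{\mathrm{inn}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}

\title{\bf Sharp asymptotics for the Gaussian inner moment-SOS hierarchy on Sobolev balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inner moment-SOS hierarchy of Henrion and Rudi bounds the minimum of a polynomial on a Sobolev ball from above, using densities of degree $2r$ with respect to a Gaussian measure. We determine its error asymptotically when the covariance eigenvalues decay slower than exponentially, the objective is the uniform limit of its Fourier truncations, and the ball constraint has a positive Lagrange multiplier at every minimizer. Up to factors $1+o(1)$ in the degree and in the error, the hierarchy minimizes the objective over an explicit subset of the ball. For minimizers in the Cameron--Martin space, the error is asymptotic to the smallest multiplier times an explicit function of $r$ and of the spectrum. For eigenvalues asymptotic to $Lj^{-\beta}$, this function is an explicit constant times $r^{1-\beta}$, $r^{-1}\log^2r$ or $r^{-2+2/\beta}$, according to whether $1<\beta<2$, $\beta=2$ or $\beta>2$. These rates require a growing number of Fourier modes, even if the objective involves only one.
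\end{abstract}

\section{Introduction}

A {\em polynomial optimization problem} (POP) can be approached from two sides with moments and sums of squares (SOS). Outer approximations of the moment cone give lower bounds \cite{l01}. Inner approximations, made of the moments of SOS densities with respect to a reference measure, give upper bounds \cite{l11}. Moment techniques are now being carried over to function spaces, see e.g. \cite{ff23,hl24}. Henrion and Rudi \cite{hr24} constructed both hierarchies on the unit ball of a Sobolev space. For the outer one they gave an $O(r^{-2})$ estimate at fixed harmonic degree, where $r$ is the relaxation order. For the inner one they proposed a Gaussian reference measure and stated convergence without a rate. The accuracy which the two hierarchies can certify together was therefore left open.

In finite dimension the inner hierarchy is well understood. For the classical measures its worst-case error is of order $r^{-2}$ on the cube and on the sphere \cite{dl20,dl22}, and it is $O(r^{-2})$ on the ball \cite{sl22}. The closest results for Gaussian measures concern the whole space $\R^d$. There the error is $O(r^{-1})$ if the minimum is attained \cite{gkk26}, see also \cite[Theorem 18.4]{z26} for unattained infima. These results are for a fixed dimension and do not give a rate on a Sobolev ball. We know of no earlier rate in that setting.

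This paper gives {\em the asymptotics of the error, including the constant}. We consider any centered Gaussian measure whose covariance eigenvalues $\lambda_1\geq\lambda_2\geq\cdots>0$ satisfy $\lambda_j^{1/j}\to1$. The answer involves the {\em resolution function}
\begin{equation}\label{eps}
\eps(t):=\inf\Big\{\sum_j\frac{\lambda_j}{(1+\kappa\lambda_j)u_j}\;:\;\kappa\geq0,\ u_j\geq1,\ \kappa+\sum_j\frac{(u_j-1)^2}{u_j}\leq4t\Big\}.
\end{equation}
Suppose that the objective is the uniform limit of its Fourier truncations, and that $\eta$, the smallest Lagrange multiplier of the ball constraint at a minimizer, is positive. We prove that the hierarchy of order $r$, with unrestricted harmonic degree, behaves like minimization over the set
\[
\big\{h:\ \|h\|^2+\eps\big(r-\tfrac14|h|_\gamma^2\big)\leq1\big\},
\]
where $|\cdot|_\gamma$ is the Cameron--Martin norm (Theorem \ref{thm:main}). No convexity, uniqueness or second order condition is required. If the minimizers have finite Cameron--Martin norm, the error is $(\eta+o(1))\eps(r)$ (Theorem \ref{thm:regular}). It then depends on the objective through a single number, and it is never $O(r^{-2})$. For $\lambda_j\sim Lj^{-\beta}$ we compute $\eps(r)$ and find a transition at $\beta=2$. For Mat\'ern measures we also obtain the asymptotics of the Hausdorff distance between the true and inner moment sets (Theorem \ref{thm:harmonic}). Finally we show, for these measures and $\eta>0$, that keeping only the harmonics present in the objective, as in \cite[Theorem 1]{hr24}, loses a power of $r$ (Theorem \ref{thm:fixed}).

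The main difficulty is the lower bound, since the densities of a given degree form an infinite-dimensional set and we have no explicit orthogonal polynomials. We prove an {\em uncertainty principle} valid for all non-negative polynomial densities. A random point drawn from the density is moved along a random ellipse. A Gaussian change of measure forces the logarithm of the density to drop along this ellipse, and potential theory in one complex variable limits how fast it can drop.

Several ingredients are classical. The ellipse is that of the Maurey--Pisier argument \cite{p86}. Our upper bound uses the squeezed coherent states of quantum optics \cite{y76}, and needle polynomials \cite{ks92} as in \cite{sl22}. Problem \eqref{eps} is a water-filling problem in the spirit of Pinsker \cite{p80}, and the role of $|h|_\gamma$ recalls the concentration function of Bayesian statistics \cite{vv08}.

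Section \ref{sec:setup} describes the hierarchy, and Section \ref{sec:eps} studies the resolution function. Section \ref{sec:dens} contains the uncertainty principle and the matching construction. The convergence rates are derived in Section \ref{sec:rates}, and Section \ref{sec:conclu} lists the cases left open.

\section{Inner hierarchy for Sobolev POPs}\label{sec:setup}

Let $H$ be the space of real-valued functions in $H^m(T^n)$, with the norm $\|f\|^2:=\sum_{a\in\Z^n}(1+|a|^2)^m|c_a|^2$, where $c_a$ are the Fourier coefficients of $f$ and $|a|$ is the Euclidean norm. Let $B$ be its closed unit ball, and let $\Pi_\rho$ be the projection onto the modes of harmonic degree $\max_i|a_i|\leq\rho$.

A {\em Sobolev polynomial} is a continuous polynomial $p:H\to\R$ such that $p\circ\Pi_\rho\to p$ uniformly on $B$. This covers the three kinds of objectives of \cite{hr24}:
\begin{itemize}
\item {\em harmonic} polynomials, for which $p=p\circ\Pi_\rho$ for some $\rho$;
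\item {\em algebraic} polynomials $\mathcal L(P(f,D^{a_1}f,\ldots,D^{a_l}f))$ with derivatives of order less than $m-n/2$, where $P$ has bounded coefficients and $\mathcal L$ is a bounded linear functional on $L^\infty(T^n)$;
\item {\em kernel} polynomials, i.e. polynomials in finitely many values of $f$, for $m>n/2$.
\end{itemize}
In the last two cases this follows from the compact Sobolev embedding. The Sobolev POP is
\[
p^*:=\min_{x\in B}p(x).
\]
A minimizer $z$ satisfies $\nabla p(z)=-2\eta_zz$ with Lagrange multiplier $\eta_z=\frac12\|\nabla p(z)\|$, which vanishes unless $\|z\|=1$. Let $\eta(p)$ be the minimum of $\eta_z$ over the minimizers.

\begin{proposition}\label{prop:p}
The minima defining $p^*$ and $\eta(p)$ are attained. There is a constant $C$ such that, for every $\delta>0$ and some $\rho$,
\begin{equation}\label{taylor}
|p(x)-p(h)-\scal{\nabla p(h)}{x-h}|\leq C\|\Pi_\rho(x-h)\|^2+\delta\|x-h\|^2,\quad x,h\in B.
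\end{equation}
If $\eta(p)>0$, then for every $\delta>0$ we have $p(x)-p^*\geq(\eta(p)-\delta)(1-\|x\|^2)$ whenever $x\in B$ and $p(x)-p^*$ is small enough. In particular there is then $c_0>0$ such that
\begin{equation}\label{growth}
p(x)-p^*\geq c_0(1-\|x\|^2),\quad x\in B.
\end{equation}
\end{proposition}

\begin{proof}
By polarization of the homogeneous parts, the gradients and Hessians of $p\circ\Pi_\rho$ converge uniformly on $B$ to those of $p$. This gives \eqref{taylor}. It also shows that $p$ and $\nabla p$ are continuous from the weakly compact set $B$ to the norm topology, so the minima are attained.

Let $\eta(p)>0$ and $p(x_k)\to p^*$. A subsequence converges weakly to a minimizer $z$, hence strongly since $\|z\|=1$. Along it, $p^*\leq p(x_k/\|x_k\|)=p(x_k)-(\eta_z+o(1))(1-\|x_k\|^2)$. The remaining claims follow.
\end{proof}

The reference measure $\gamma$ is a centered Gaussian measure on $H$ with injective covariance, see \cite{b98} for background. Its eigenvalues $\lambda_1\geq\lambda_2\geq\cdots>0$ are summable. {\em Throughout the paper we assume that}
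\begin{equation}\label{subexp}
\lambda_j^{1/j}\to1 .
\end{equation}
We write $x_j$ for the coordinates of $x$ in an orthonormal eigenbasis, and we set
\[
\mu_j:=1/\lambda_j,\qquad |h|_\gamma^2:=\sum_j\mu_jh_j^2 .
\]
The main example is the {\em Mat\'ern measure} of exponent $\beta>1$, whose covariance operator on $H$ multiplies $c_a$ by $(1+|a|^2)^{-n\beta/2}$. For this measure $\lambda_j\sim Lj^{-\beta}$, where $L^{1/\beta}$ is the volume of the unit ball of $\R^n$.

A {\em density of order $r$} is a continuous polynomial $\sigma$ of degree at most $2r$, non-negative on $B$, with $\int_B\sigma\,d\gamma=1$. Let $Q_{r,\rho}$ be the set of polynomials $\sigma_0+(1-\|\Pi_\rho x\|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are SOS in $\Pi_\rho x$ of degrees at most $2r$ and $2r-2$. The inner hierarchy of \cite{hr24} is
\[
p^\inn_{r,\rho}:=\inf\Big\{\int_Bp\,\sigma\,d\gamma:\ \sigma\in Q_{r,\rho},\ \int_B\sigma\,d\gamma=1\Big\},\qquad p^\inn_r:=\inf_\rho p^\inn_{r,\rho}.
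\]

The letters $c,C$ denote positive constants independent of $r$, and $\asymp$ denotes equality up to such constants. A quantity is {\em negligible} if it is $O(r^{-K})$ for every $K$. We use the following consequence of \cite[Lemma 1]{lm00}. If $\xi$ has independent centered Gaussian coordinates with variances at most $a$, and $\E\|\xi\|^2\leq s$, then
\begin{equation}\label{conc}
\mathbb P\big(\big|\|\xi\|^2-\E\|\xi\|^2\big|>\zeta s\big)\leq2\exp\big(-\zeta^2s/(16a)\big),\qquad0<\zeta\leq1 .
\end{equation}

\section{Resolution function}\label{sec:eps}

\begin{proposition}\label{prop:eps}
On $(0,\infty)$ the function $\eps$ is positive, non-increasing and tends to zero at infinity, and $t^2\eps(t)$ is non-decreasing.
\end{proposition}

\begin{proof}
Positivity holds since $\kappa$ and $u_1$ are at most $4t+2$ in \eqref{eps}. The choice $\kappa=4t$, $u_j=1$ shows that $\eps(t)\to0$. Let $(\kappa,u)$ be feasible for $t$ and let $0<\alpha<1$. Then $(\alpha\kappa,1+\alpha(u-1))$ is feasible for $\alpha t$ by convexity, and the objective grows by a factor at most $\alpha^{-2}$.
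\end{proof}

To parameters $\kappa,\Lambda\geq0$ we associate the sequences
\begin{equation}\label{profile}
k_j:=\mu_j+\kappa,\qquad u_j:=\sqrt{1+\Lambda/k_j},\qquad s_j:=\frac1{k_ju_j},\qquad g_j:=\frac{u_j}{k_j},
\end{equation}
and for $\kappa>0$ the number $U:=\sqrt{1+\Lambda/\kappa}\geq u_j$. They satisfy
\begin{equation}\label{ident}
\frac{(u_j-1)^2}{u_j}+\Lambda s_j=2(u_j-1),\qquad\frac{u_j}{s_j}-\mu_j=\kappa+\Lambda,\qquad u_j-\mu_jg_j=\kappa g_j .
\end{equation}
The number $u_j$ minimizes $u\mapsto(u-1)^2/u+\Lambda/(k_ju)$. So for fixed $\kappa$ and $R>0$, the minimum of $\sum_j1/(k_ju_j)$ over all sequences with $\sum_j(u_j-1)^2/u_j\leq R$ is attained at \eqref{profile}, for the value $\Lambda>0$ making the constraint active. This minimum equals
\begin{equation}\label{dual}
\max_{\Lambda>0}\frac{\Phi(\kappa,\Lambda)-R}{\Lambda},\qquad\Phi(\kappa,\Lambda):=2\sum_j\Big(\sqrt{1+\Lambda/k_j}-1\Big).
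\end{equation}

\begin{proposition}\label{prop:profile}
Fix $\alpha\in(0,1]$. For all large $t$ there are $\kappa\in[\sqrt t,4t/\alpha]$ and $\Lambda>0$ such that the sequences \eqref{profile} satisfy, as $t\to\infty$:
\begin{enumerate}
\item[(i)] $\alpha\kappa+\sum_j(u_j-1)^2/u_j=4t$;
\item[(ii)] $0\leq\sum_j(g_j-s_j)\leq\alpha$, with equality on the right unless $\kappa=\sqrt t$;
\item[(iii)] $\alpha\,\eps(t)\leq\sum_js_j\leq(1+o(1))\,\eps(t)$;
\item[(iv)] $U=o(t/\log t)$, $\sup_jg_j=o(1/\log t)$ and $\sup_js_j=o(\eps(t)/\log t)$.
\end{enumerate}
Moreover $t^2\eps(t)/\log^2t\to\infty$.
\end{proposition}

\begin{proof}
Minimize the objective of \eqref{eps} subject to $\kappa\geq\sqrt t$, $u_j\geq1$ and $\alpha\kappa+\sum_j(u_j-1)^2/u_j\leq4t$. In the product topology the feasible set is compact and the objective is continuous, so there is a minimizer. It has $\alpha\kappa<4t$. Otherwise all $u_j$ equal $1$, and lowering $\kappa$ by a small $d$ would cost $O(d)$ while allowing $u_1$ to increase by $\sqrt{\alpha d}$. So the minimizer has the form \eqref{profile} with $\Lambda>0$, and (i) holds.

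Vary $\kappa$ and adjust $u_1$ to preserve (i). The derivative of the objective is
\[
\frac\alpha\Lambda-\sum_j\frac1{k_j^2u_j}=\frac1\Lambda\Big(\alpha-\sum_j(g_j-s_j)\Big),
\]
which gives (ii). The pair $(\alpha\kappa,u)$ is feasible in \eqref{eps}, whence the first inequality of (iii). Any pair feasible for $\eps(t-\sqrt t)$ becomes feasible here when $\sqrt t$ is added to its first entry. With Proposition \ref{prop:eps} this gives the second inequality.

Let $N$ be the number of indices with $\mu_j\leq\sqrt t$. By \eqref{subexp}, $N/\log t\to\infty$. For all $j$ we have $s_j\leq1/(\kappa U)$ and $g_j\leq U/\kappa$. For these $N$ indices we have $u_j\geq U/2$, $s_j\geq1/(2\kappa U)$ and $g_j\geq U/(4\kappa)$. Thus
\[
N(U/2-2)\leq4t,\qquad\sup_js_j\leq\frac2N\sum_js_j,\qquad\sup_jg_j\leq\frac4N\sum_jg_j,
\]
and (iv) follows. The last claim follows from $\sum_js_j\geq\alpha N/(8tU)$.
\end{proof}

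\begin{proposition}\label{prop:power}
Let $\lambda_j\sim Lj^{-\beta}$ with $\beta>1$, and let $\nu:=1-2/\beta$. As $t\to\infty$,
\[
\eps(t)\sim
\begin{cases}
\displaystyle L\Big(\int_0^\infty\frac{dx}{\sqrt{x^\beta(1+x^\beta)}}\Big)^{\beta}\Big(\frac{\beta-1}{4t}\Big)^{\beta-1}&\text{if }\beta<2,\\[3ex]
\displaystyle\frac{L\log^2t}{16\,t}&\text{if }\beta=2,\\[2ex]
\displaystyle\frac{L^{2/\beta}}{\nu^\nu}\Big(\int_0^\infty\frac{dx}{\sqrt{1+x^\beta}}\Big)^{2}\Big(\frac{1+\nu}{4t}\Big)^{2-2/\beta}&\text{if }\beta>2 .
\end{cases}
\]
\end{proposition}

\begin{proof}
Let $I$ denote the integral in the statement. Suppose first that $\beta<2$. If $\Lambda\to\infty$ and $\kappa=o(\Lambda)$, Riemann sums and an integration by parts give
\[
\Phi(\kappa,\Lambda)\sim2(L\Lambda)^{1/\beta}\int_0^\infty\big(\sqrt{1+x^{-\beta}}-1\big)dx=\beta I(L\Lambda)^{1/\beta}.
\]
By \eqref{dual}, $\eps(t)$ lies between the maxima over $\Lambda$ of $(\Phi(4t,\Lambda)-4t)/\Lambda$ and of $(\Phi(0,\Lambda)-4t)/\Lambda$. The maximum of $(\beta I(L\Lambda)^{1/\beta}-4t)/\Lambda$ is the stated expression, and it is attained at $\Lambda\asymp t^\beta$, so that $t=o(\Lambda)$.

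Now let $\beta\geq2$, $M:=\lfloor t/\log t\rfloor$ and $Z(\kappa):=\sum_{j\leq M}k_j^{-1/2}$. Then
\[
\inf_{0\leq\kappa\leq4t}\frac{Z(\kappa)^2}{4t-\kappa+2M}\leq\eps(t)\leq\inf_{0\leq\kappa<4t}\frac{Z(\kappa)^2}{4t-\kappa}+\sum_{j>M}\lambda_j .
\]
The left inequality is Cauchy--Schwarz, since $\sum_{j\leq M}u_j\leq4t-\kappa+2M$. For the right one take $u_j=1+(4t-\kappa)k_j^{-1/2}/Z(\kappa)$ if $j\leq M$, and $u_j=1$ otherwise. The last sum is $O(M^{1-\beta})$, which is of smaller order than the stated expressions.

If $\beta=2$, then $Z(4t)\sim Z(M)\sim\frac12\sqrt L\log t$, and the claim follows since $Z$ is decreasing. If $\beta>2$, then $Z(4ty)^2\sim I^2L^{2/\beta}(4ty)^{-\nu}$ locally uniformly in $y\in(0,1]$. The function $y^{-\nu}/(1-y)$ tends to infinity at $0$ and $1$, and its minimum is $(1+\nu)^{1+\nu}/\nu^\nu$. With the monotonicity of $Z$, this gives the claim.
\end{proof}

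\section{Polynomial densities on the Sobolev ball}\label{sec:dens}

\subsection{Uncertainty principle}

We start with a Bernstein--Walsh inequality for two arcs.

\begin{proposition}\label{prop:trig}
For $\tau\in(0,1)$ there is a probability measure $\omega$ on $\{\theta:|\sin\theta|\geq\tau\}$ such that every trigonometric polynomial $T$ of degree at most $N$ satisfies
\begin{equation}\label{bw}
\log|T(0)|\leq\int\log|T|\,d\omega+N\operatorname{artanh}\tau .
\end{equation}
Moreover $\int\sin^2\theta\,d\omega=\tau$, and for $u\geq1$ and $D:=\cos^2\theta+u^2\sin^2\theta$,
\begin{equation}\label{integrals}
\frac1\tau\int\log D\,d\omega\geq(u-1)(2-u^2\tau^2),\qquad
0\leq u-\frac1\tau\int\frac{u^2\sin^2\theta}{D}\,d\omega\leq(u-1)u^2\tau^2 .
\end{equation}
\end{proposition}

\begin{proof}
Let $b:=\operatorname{artanh}\tau$, $z=e^{i\theta}$ and $w(z):=\frac12(z+z^{-1})\cosh b$. The two arcs $|\sin\theta|\geq\tau$ form the set $w^{-1}([-1,1])$. Let $\Omega$ be their complement in the Riemann sphere, and let $\omega$ be the harmonic measure of $\Omega$ at $z=1$. The function $G:=\log|w+\sqrt{w^2-1}|\geq0$ is harmonic on $\Omega\setminus\{0,\infty\}$, vanishes on the arcs, equals $|\log|z||+O(1)$, and has $G(1)=b$. So $\log|T|-NG$ is bounded above and extends to a subharmonic function on $\Omega$. Its value at $1$ is at most its integral against $\omega$, see \cite[Chapter 4]{r95}. This is \eqref{bw}.

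The image of $\omega$ under $w$ is the harmonic measure of the complement of $[-1,1]$ at $\cosh b$. Hence $\cos\theta$ has the law of $\sqrt{1-\tau^2}\cos\varphi$, where $e^{i\varphi}$ follows the harmonic measure of the unit disk at $e^{-b}$. With $A:=\sqrt{1+(u^2-1)\tau^2}$ we get $D=|\frac{A+u}2+\frac{A-u}2e^{2i\varphi}|^2$, and the Poisson formula gives
\[
\int\log D\,d\omega=2\log\frac{A+u\tau}{1+\tau}.
\]
The right side vanishes at $u=1$, and its derivative in $u$ is $2\tau/A$. Therefore $\int u^2\sin^2\theta/D\,d\omega=\tau u/A$. The remaining claims follow from $1-\frac12(u^2-1)\tau^2\leq1/A\leq1$.
\end{proof}

The next result says that the degree has to pay both for moving the mean and for reducing the variance, and that the two costs add up.

\begin{proposition}[Uncertainty principle]\label{prop:up}
Fix $\delta\in(0,1)$ and $K>0$, and let $r$ be large enough. Let $\sigma$ be any density of order $r$, and let $S\subset B$ be a Borel set with $\int_S\sigma\,d\gamma\geq r^{-K}$. Let $X$ have law proportional to $1_S\,\sigma\,d\gamma$, with mean $h$ and variance $v:=\E\|X-h\|^2$. Then
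\[
t:=(1+\delta)r-\tfrac14|h|_\gamma^2>0\qquad\text{and}\qquad v\geq(1-\delta)\,\eps(t).
\]
\end{proposition}

\begin{proof}
The law of $X$ has a bounded density with respect to $\gamma$, so $|h|_\gamma<\infty$ by Bessel's inequality. Let $v_j$ be the variance of $X_j$. Consider parameters $\kappa>0$, $\Lambda\geq0$ for which the sequences \eqref{profile} satisfy
\begin{equation}\label{admissible}
\kappa=O(r),\quad U=o(r/\log r),\quad\sup_jg_j=o(1/\log r),\quad\sum_jg_j\leq1-\delta/4 .
\end{equation}
We first prove that, uniformly in $\sigma$ and $S$,
\begin{equation}\label{key}
|h|_\gamma^2+(2-o(1))\sum_j(u_j-1)+\kappa\sum_jg_j-(\kappa+\Lambda)v\leq4r+o(r).
\end{equation}
Let $\tau:=\sqrt{(\log r)/(rU)}$, so that $U\tau\to0$ and $r\tau/\log r\to\infty$. Let $\omega$ be the measure of Proposition \ref{prop:trig}.

{\em Step 1: a random ellipse.} Let $\Gamma$ be the centered Gaussian measure with independent coordinates of variances $g_j$. For $x\in B$ let
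\[
G_x:=\{V\in H:\ |\scal xV|\leq\delta\tau/16,\ \ \|V\|^2\leq1-\delta/8\}.
\]
The first condition has $\Gamma$-probability at least $c\tau$, and the second fails with negligible probability by \eqref{conc}. So $\Gamma(G_x)\geq r^{-2}$. Given $X$, draw $V$ from $\Gamma$ conditioned on $G_X$, and let
\[
X_\theta:=X\cos\theta+V\sin\theta .
\]
If $|\sin\theta|\geq\tau$, then $2|\scal XV\sin\theta\cos\theta|\leq\frac\delta8\sin^2\theta$, and hence $X_\theta\in B$. Since $\theta\mapsto\sigma(X_\theta)$ is a trigonometric polynomial of degree at most $2r$, \eqref{bw} gives
\begin{equation}\label{drop1}
\int\E\big[\log\sigma(X)-\log\sigma(X_\theta)\big]\,d\omega\leq2r\operatorname{artanh}\tau .
\end{equation}
Fubini's theorem applies because $\log\sigma(X)$ is integrable and $\sigma$ is bounded on $B$.

{\em Step 2: change of measure.} Let $\gamma_\theta$ be the Gaussian measure with mean $h\cos\theta$ and independent coordinates of variances
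\[
d_j:=s_j\cos^2\theta+g_j\sin^2\theta=s_jD_j,\qquad D_j:=\cos^2\theta+u_j^2\sin^2\theta .
\]
It is the image of $\gamma_0\otimes\Gamma$ under $(x,V)\mapsto x\cos\theta+V\sin\theta$. From $s_j\leq d_j\leq g_j$ we get $|\mu_j-1/d_j|\leq\kappa+\Lambda=O(r^3)$, so $\sum_j|\mu_jd_j-1|<\infty$. By Kakutani's theorem $\gamma_\theta$ is equivalent to $\gamma$, and $\ell_\theta:=\log(d\gamma_\theta/d\gamma)$ is given by
\begin{equation}\label{ell}
2\ell_\theta(h\cos\theta+\xi)=|h|_\gamma^2\cos^2\theta+\sum_j\Big[2\mu_jh_j\xi_j\cos\theta+\Big(\mu_j-\frac1{d_j}\Big)\xi_j^2-\log(\mu_jd_j)\Big].
\end{equation}
The density of $(X,V)$ with respect to $\gamma_0\otimes\Gamma$ is at most $r^{K+2}\sigma(x)e^{-\ell_0(x)}$. So for $|\sin\theta|\geq\tau$,
\[
\E\,\frac{\sigma(X_\theta)e^{-\ell_\theta(X_\theta)}}{\sigma(X)e^{-\ell_0(X)}}\leq r^{K+2}\int_B\sigma e^{-\ell_\theta}\,d\gamma_\theta=r^{K+2}.
\]
Jensen's inequality and \eqref{drop1} now yield
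\begin{equation}\label{drop2}
\frac2\tau\int\E\big[\ell_0(X)-\ell_\theta(X_\theta)\big]\,d\omega\leq\frac{4r\operatorname{artanh}\tau+2(K+2)\log r}\tau=4r+o(r).
\end{equation}

{\em Step 3: evaluation.} Use \eqref{ell} with $\xi=(X-h)\cos\theta+V\sin\theta$. The linear series converges in $L^2$. Since $\E X=h$ and $G_x$ is symmetric, this series and the mixed quadratic terms have mean zero.

Consider next the term $q(V):=\sin^2\theta\sum_j(\mu_j-1/d_j)V_j^2$. Under $\Gamma$, for $x\neq0$, we can write $V=V'+Ye$. Here $Y$ is a standard normal variable proportional to $\scal xV$, the vector $V'$ is centered and independent of $Y$, and $e$ is a fixed vector with $\sum_je_j^2/g_j=1$. Conditioning on the first condition in $G_x$ replaces $\E Y^2=1$ with a number in $[0,1]$. This changes $\E q(V)$ by at most
\[
|q(e)|\leq\sin^2\theta\,\sup_j|\mu_j-1/d_j|\,g_j\leq U\sin^2\theta+1 .
\]
Conditioning further on the second condition has a negligible effect, by the Cauchy--Schwarz inequality. Hence we may replace $\E\xi_j^2$ with $v_j\cos^2\theta+g_j\sin^2\theta$, and we obtain
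\begin{align*}
2\E\big[\ell_0(X)-\ell_\theta(X_\theta)\big]={}&|h|_\gamma^2\sin^2\theta+O(1+U\sin^2\theta)\\
&+\sum_j\Big[\log D_j+\mu_j(v_j-g_j)\sin^2\theta+\Big(1-\frac{v_j}{s_j}\Big)\frac{u_j^2\sin^2\theta}{D_j}\Big].
\end{align*}
The series converges uniformly in $\theta$. Integrate against $\omega$ and divide by $\tau$. The error term contributes $O(1/\tau+U)=o(r)$. By \eqref{integrals} and \eqref{ident}, the $j$-th bracket contributes at least
\begin{multline*}
2(u_j-1)(1-u_j^2\tau^2)+\mu_j(v_j-g_j)+u_j-\frac{u_jv_j}{s_j}\\
=2(u_j-1)(1-u_j^2\tau^2)+\kappa g_j-(\kappa+\Lambda)v_j .
\end{multline*}
Since $U\tau\to0$, inequality \eqref{drop2} gives \eqref{key}.

{\em Step 4: choice of the parameters.} The values $\kappa=\sqrt r$, $\Lambda=0$ satisfy \eqref{admissible}. As $v\leq1$, they give $|h|_\gamma^2\leq4r+o(r)$, so that $\delta r/2\leq t\leq2r$.

Now take $\kappa,\Lambda$ from Proposition \ref{prop:profile} for this $t$ and $\alpha=1-\delta/2$. They satisfy \eqref{admissible}, uniformly in $t$. Let $s:=\sum_js_j$ and suppose that $v\leq\alpha s$. By \eqref{ident} and (i), $2\sum_j(u_j-1)=4t-\alpha\kappa+\Lambda s$. By (ii), $\kappa(\sum_jg_j-v)\geq\alpha\kappa-\sqrt t$. So the left side of \eqref{key} is at least
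\[
|h|_\gamma^2+4t-o(r)+\Lambda s(1-o(1)-\alpha)\geq4(1+\delta)r-o(r),
\]
a contradiction. Hence $v>\alpha s\geq\alpha^2\eps(t)\geq(1-\delta)\eps(t)$.
\end{proof}

\subsection{Optimal densities}

We now show that squares attain the bound of Proposition \ref{prop:up}. The first ingredient is a univariate polynomial which will control the distance to the unit sphere.

\begin{proposition}\label{prop:chi}
Fix $\delta\in(0,1)$. Let $0<\kappa\leq4r$ and $0<d\leq y_1\leq1$, with $rd/\log r\to\infty$. For large $r$ there is an even polynomial $\chi$ of degree at most $\kappa y_1^2/4+2\delta r$ with the following properties. On $[0,1]$, the function $W(y):=\chi(y)^2e^{-\kappa y^2/2}$ is at most $2$, it is at least $1/2$ if $|y-y_1|\leq r^{-3}$, and it is uniformly negligible if $|y-y_1|\geq d$.
\end{proposition}

\begin{proof}
Let $a:=\sqrt\kappa\,y_1/2$, so $a^2\leq r$. Let $\chi_1$ be the part of the Hermite series
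\[
e^{a\sqrt\kappa y-a^2}=e^{-a^2/2}\sum_{l\geq0}\frac{a^l}{l!}He_l(\sqrt\kappa\,y)
\]
with $l\leq a^2+\delta r$. Cram\'er's inequality $|He_l(x)|\leq2\sqrt{l!}\,e^{x^2/4}$ \cite[22.14.17]{as64} gives
\[
\big|\chi_1(y)e^{-\kappa y^2/4}-e^{-\kappa(y-y_1)^2/4}\big|\leq2\sum_{l>a^2+\delta r}\big(e^{-a^2}a^{2l}/l!\big)^{1/2}.
\]
This is negligible by the Chernoff bound for the Poisson law.

Let $T_l$ be the Chebyshev polynomial of degree $l=\lfloor\delta r/2\rfloor$, and let
\[
\chi_2(y):=T_l\big(1+\tfrac12(d^2-(y-y_1)^2)\big)\big/T_l\big(1+\tfrac12d^2\big).
\]
We have $\chi_2(y_1)=1$. On $[-1,1]$ we have $|\chi_2|\leq1$, hence $|\chi_2'|\leq r^2$ by Markov's inequality, and $|\chi_2(y)|\leq2(1+d)^{-l}$ if $|y-y_1|\geq d$. Take $\chi(y):=(\chi_1\chi_2)(y)+(\chi_1\chi_2)(-y)$. For $y\geq0$ the second term contributes negligibly to $W$, because $y+y_1\geq d$.
\end{proof}

For real $r>0$ define the set
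\begin{equation}\label{br}
B_r:=\big\{h\in H:\ |h|_\gamma^2<4r,\ \ \|h\|^2+\eps\big(r-\tfrac14|h|_\gamma^2\big)\leq1\big\}.
\end{equation}
Let $J=J(r)$ be finite sets of indices such that
\begin{equation}\label{modes}
\sum_{j\notin J}\lambda_j+r\sup_{j\notin J}\lambda_j=o(\eps(r)),
\end{equation}
and let $P_J$ be the projection onto the coordinates in $J$.

\begin{proposition}\label{prop:upper}
Let $p$ be a Sobolev polynomial and fix $\delta\in(0,1/4)$. For large $r$ and every $h\in B_{(1-4\delta)r}$ there is a density $\sigma$ of order $r$, which is the square of a polynomial in $P_Jx$, such that
\[
\int_Bp\,\sigma\,d\gamma-p^*\leq(1+o(1))(p(h)-p^*)+o(\eps(r)).
\]
The estimate is uniform in $h$, and also in $p$ within a bounded subset of a finite-dimensional space of harmonic polynomials.
\end{proposition}

\begin{proof}
{\em Step 1: a target Gaussian measure.} Let $t:=(1-3\delta)r-\frac14|h|_\gamma^2\in[\delta r,r]$. Then $1-\|h\|^2\geq\eps(t)$ and $\eps(t)\asymp\eps(r)$. Take $\kappa,\Lambda$ from Proposition \ref{prop:profile} with $\alpha=1$, and let $s:=\sum_{j\in J}s_j$. By that proposition, \eqref{modes} and $s_j\leq\lambda_j$, the quantities
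\[
|s-\eps(t)|,\qquad\sum_{j\notin J}\lambda_j,\qquad\|h-P_Jh\|^2,\qquad\sup_js_j\log r,\qquad r^{-2}\log^2r
\]
are $o(s)$ uniformly in $h$. Choose $\zeta=\zeta(r)\to0$ so slowly that they are $o(\zeta^2s)$. Replace $h$ with $(1-5\zeta s)^{1/2}h$, keeping $t$ unchanged. This changes $p(h)$ by $o(s)$ and ensures that $1-\|h\|^2\geq(1+4\zeta)s$.

Let $\pi$ be the law on $\R^J$ of $X=P_Jh+\xi$, where the $\xi_j$ are independent centered Gaussian variables of variances $s_j$. By \eqref{conc},
\begin{equation}\label{xi}
\big|\|\xi\|^2-s\big|\leq\zeta s
\end{equation}
outside an event of negligible probability. With probability at least $cr^{-3}$ we have in addition $|\scal h\xi|\leq r^{-3}$, and then $\big|\|X\|^2-\|h\|^2-s\big|\leq2\zeta s$. Write $y(x):=\sqrt{1-\|P_Jx\|^2}$. By the pigeonhole principle there is $y_1>0$ such that
\begin{equation}\label{y1}
\big|y_1^2-(1-\|h\|^2-s)\big|\leq2\zeta s,\qquad\pi\big(\|X\|\leq1,\ |y(X)-y_1|\leq r^{-3}\big)\geq r^{-7}.
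\end{equation}
In particular $2\zeta s\leq y_1^2\leq1-\|h\|^2$.

{\em Step 2: Hermite truncation.} Let $\pi_0$ be the centered Gaussian measure on $\R^J$ with independent coordinates of variances $1/k_j$. Let $\psi:=\sqrt{d\pi/d\pi_0}$, and let $\psi_l$ be its Hermite component of total degree $l$ in $L^2(\pi_0)$. Mehler's formula and a Gaussian integration in each coordinate give, for $|z|<1$,
\[
\sum_lz^l\|\psi_l\|_{L^2(\pi_0)}^2=\prod_{j\in J}\Big(1-(z^2-1)\frac{(u_j-1)^2}{4u_j}\Big)^{-1/2}\exp\Big(\frac{(z-1)\,u_jk_jh_j^2}{4u_j+2(z-1)(u_j-1)}\Big).
\]
The right side is analytic for $|z|<1+2/U$, so the identity holds there too. Take $z=1+\tau$ with $\tau:=\sqrt{(\log r)/(rU)}$. Since $U\tau\to0$, the product is at most $\exp((1+o(1))\tau n_0)$, where
\[
n_0:=\frac14\sum_{j\in J}\Big(k_jh_j^2+\frac{(u_j-1)^2}{u_j}\Big)\leq\frac14|h|_\gamma^2+t-\frac\kappa4(1-\|h\|^2)\leq(1-3\delta)r-\frac{\kappa y_1^2}4 .
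\]
Therefore $q:=\sum_{l\leq n_0+\delta r}\psi_l$ satisfies $\|q-\psi\|^2_{L^2(\pi_0)}\leq\exp(-(\delta-o(1))\tau r)$, which is negligible.

{\em Step 3: the density.} Take $\chi$ and $W$ from Proposition \ref{prop:chi} with $d=\zeta\sqrt s$. Since $\chi$ is even, $q(P_Jx)\chi(y(x))$ is a polynomial in $P_Jx$, and its degree is at most $r$. Let $\sigma$ be its square, normalized.

Let $F(a):=\gamma(\|x-P_Jx\|^2\leq a)$. The marginal of $1_B\,\sigma\,d\gamma$ on $\R^J$ is proportional to $q^2\widetilde W\,d\pi_0$, where $\widetilde W:=W(y)F(y^2)$ on the unit ball and $\widetilde W:=0$ outside. We have $\widetilde W\leq2$, and $F(a)\geq1/2$ for $a\geq\zeta s$. So \eqref{y1} gives $\int\widetilde W\,d\pi\geq r^{-7}/4$. By Step 2, the marginal is at negligible total variation distance from the normalization of $\widetilde W\,d\pi$. Hence it gives negligible mass to every event of negligible $\pi$-probability, and also to the event $|y-y_1|\geq\zeta\sqrt s$.

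{\em Step 4: the objective.} In $H\times\R$ let $\hat h:=(h,y_1)$, so that $\|\hat h\|^2=1-s+O(\zeta s)$. Write $(\nabla p(h),0)=a\hat h+w$ with $w\perp\hat h$ and $|a|\leq C$. On the centered sphere through $\hat h$, the function $(x,y)\mapsto p(x)-p^*$ is non-negative and has bounded second derivatives along great circles. Its gradient at $\hat h$ is $w$, so
\[
\|w\|^2\leq C(p(h)-p^*).
\]

Fix $\delta'>0$, and take $\rho$ from \eqref{taylor} for $\delta'$. Let $X=P_Jh+\xi$ now follow the marginal of Step 3. Outside an event of negligible probability we have \eqref{xi} and
\[
|y(X)-y_1|\leq\zeta\sqrt s,\qquad|\scal w{(\xi,0)}|\leq\zeta\sqrt s\,\|w\|,\qquad\|\Pi_\rho\xi\|\leq\zeta\sqrt s .
\]
The last two bounds hold because $\sup_js_j\log r=o(\zeta^2s)$. The unit vector $\hat X:=(X,y(X))$ then satisfies $\hat X-\hat h=(\xi,0)+O(\zeta\sqrt s)$, and so
\[
2\scal{\hat h}{\hat X-\hat h}=1-\|\hat h\|^2-\|\hat X-\hat h\|^2=O(\zeta s).
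\]
By \eqref{taylor},
\[
p(X)-p(h)\leq C\zeta s+C\zeta\sqrt s\,\|w\|+2\delta's\leq C\zeta(p(h)-p^*)+(C\zeta+2\delta')s .
\]
The exceptional event contributes $o(s)$ to the mean.

Finally, under $1_B\,\sigma\,d\gamma$ and given $P_Jx$, the vector $x-P_Jx$ is a centered Gaussian vector conditioned on a centered ball. It has mean zero and second moment at most $\sum_{j\notin J}\lambda_j=o(s)$. So the means of $p(x)$ and $p(P_Jx)$ differ by $o(s)$. As $\delta'$ is arbitrary, the estimate follows. The objective entered only through \eqref{taylor} and bounds on its first two derivatives, which gives the uniformity in $p$.
\end{proof}

\section{Convergence rates for Sobolev POPs}\label{sec:rates}

\subsection{General Sobolev POP}

With $B_r$ as in \eqref{br}, define
\[
\Delta(r):=\inf_{h\in B_r}p(h)-p^* .
\]
Every $h\in B_r$ has $1-\|h\|^2\geq\eps(r)$. So Proposition \ref{prop:p} gives
\begin{equation}\label{deltalow}
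\Delta(r)\geq(\eta(p)-o(1))\,\eps(r).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\gamma$ satisfy \eqref{subexp}, and let $p$ be a Sobolev polynomial with $\eta(p)>0$. For every $\delta\in(0,1)$ and all large $r$,
\[
(1-\delta)\,\Delta((1+\delta)r)\;\leq\;p^\inn_r-p^*\;\leq\;(1+\delta)\,\Delta((1-\delta)r).
\]
The lower bound holds for all densities of order $r$, and the upper bound is achieved with squares.
\end{theorem}

\begin{proof}
If $\sigma$ is the square of Proposition \ref{prop:upper}, then $\sigma\circ\Pi_\rho\in Q_{r,\rho}$. Dominated convergence as $\rho\to\infty$ gives $p_r^\inn\leq\int_Bp\,\sigma\,d\gamma$. By \eqref{deltalow} the term $o(\eps(r))$ can be absorbed, and the upper bound follows.

For the lower bound, let $\sigma$ be a density of order $r$. Let $\delta$ be small and take $\rho$ from \eqref{taylor}. In this proof the constants $C$ do not depend on $\delta$. Partition $B$ into at most $r^{K-1}$ Borel sets on each of which $\Pi_\rho x$ varies by at most $1/r$, where $K$ depends only on $\rho$. The sets of mass less than $r^{-K}$ under $\sigma\,d\gamma$ have total mass at most $1/r$.

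Let $S$ be any of the other sets, and let $X,h,v$ be as in Proposition \ref{prop:up}. By \eqref{growth}, $v\leq1-\|h\|^2\leq(p(h)-p^*)/c_0$. So \eqref{taylor} gives
\[
\E p(X)-p^*\geq(1-C\delta)(p(h)-p^*)-Cr^{-2}.
\]
Let $t:=(1+2\delta)r-\frac14|h|_\gamma^2$. Proposition \ref{prop:up} shows that $t\geq\delta r$ and $1-\|h\|^2\geq v\geq(1-\delta)\eps(t)$. For large $r$ we have $\eps(t)\leq1/2$, so the point $h':=(1-2\delta\eps(t))^{1/2}h$ satisfies $\|h'\|^2\leq1-\eps(t)$. Hence $h'\in B_{(1+2\delta)r}$, and
\[
\Delta((1+2\delta)r)\leq p(h)-p^*+C\delta\eps(t)\leq(1+C\delta)(p(h)-p^*).
\]
Since $p\geq p^*$ on $B$, summing over the sets $S$ gives
\[
\int_Bp\,\sigma\,d\gamma-p^*\geq(1-1/r)(1-C\delta)\,\Delta((1+2\delta)r)-Cr^{-2}.
\]
We conclude with \eqref{deltalow} and $r^{-2}=o(\eps(r))$, after renaming $\delta$.
\end{proof}

\begin{theorem}\label{thm:regular}
Let $\gamma$ satisfy \eqref{subexp}. Every Sobolev polynomial satisfies $p_r^\inn-p^*\geq(\eta(p)-o(1))\,\eps(r)$. If some minimizer $z$ with $\eta_z=\eta(p)$ has $|z|_\gamma<\infty$, then
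\begin{equation}\label{limit}
\lim_{r\to\infty}\frac{p_r^\inn-p^*}{\eps(r)}=\eta(p).
\end{equation}
\end{theorem}

\begin{proof}
The first claim is trivial if $\eta(p)=0$. Otherwise it follows from Theorem \ref{thm:main}, \eqref{deltalow} and Proposition \ref{prop:eps}.

For the second claim, let $t:=(1-4\delta)r-\frac14|z|_\gamma^2$ and $h:=(1-\eps(t))^{1/2}z$. For large $r$ we have $h\in B_{(1-4\delta)r}$ and $p(h)-p^*=\eta(p)\eps(t)+O(\eps(t)^2)$. Moreover $\eps(t)\leq(r/t)^2\eps(r)$. Apply Proposition \ref{prop:upper} and let $\delta\to0$.
\end{proof}

\begin{remark}\label{rem:rho}
For a Mat\'ern measure, both theorems hold with $p^\inn_{r,\rho(r)}$ in place of $p^\inn_r$ as soon as $\rho(r)^n/r\to\infty$. Indeed, the modes of harmonic degree at most $\rho(r)$ then make the left side of \eqref{modes} equal to $o(r^{1-\beta})$, and $r^{1-\beta}=O(\eps(r))$ by Proposition \ref{prop:power}.
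\end{remark}

\subsection{Harmonic Sobolev POP}

In the rest of Section \ref{sec:rates}, $\gamma$ is the Mat\'ern measure of exponent $\beta>1$, so that $\eps(r)$ is given by Proposition \ref{prop:power}.

Let $A$ be a finite non-empty set of non-constant monomials in the real Fourier coordinates. Let $M(A)\subset\R^A$ be the set of moment vectors of probability measures on $B$. Let $M^\inn_r(A)$ be its subset coming from densities in $\bigcup_\rho Q_{r,\rho}$. These are the sections of mass one of the Sobolev moment cone of \cite{hr24} and of its inner approximation. Let $\eta_A$ be the supremum of $\eta(p)$ over the polynomials supported on $A$ whose coefficient vector has Euclidean norm at most one. It is finite. It is also positive, by Euler's identity applied to minus a monomial.

\begin{theorem}\label{thm:harmonic}
For a Mat\'ern measure, \eqref{limit} holds for every harmonic polynomial, and the Euclidean Hausdorff distance satisfies
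\[
d_H\big(M(A),M_r^\inn(A)\big)\sim\eta_A\,\eps(r).
\]
\end{theorem}

\begin{proof}
If $p=p\circ\Pi_\rho$ and $z$ is a minimizer, then $\Pi_\rho z$ is a minimizer with the same gradient. So Theorem \ref{thm:regular} applies. Since the two sets are convex and nested, their Hausdorff distance is the supremum of $p_r^\inn-p^*$ over the polynomials in the definition of $\eta_A$. The lower bound follows from \eqref{limit}. The upper bound in the proof of Theorem \ref{thm:regular} is uniform over these polynomials, because $|\Pi_\rho z|_\gamma$ is bounded on $B$.
\end{proof}

One might expect the modes absent from the objective to be useless in the density. They are not, because they take up part of the norm available in the ball. The exponent below is the one known for exponential weights on an interval \cite{ll01}. For every $\beta>1$ it is strictly smaller than the exponent $\min(\beta-1,2-2/\beta)$ of $\eps(r)$.

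\begin{theorem}\label{thm:fixed}
Let $\gamma$ be the Mat\'ern measure of exponent $\beta>1$. Fix $\rho$, and let $p=p\circ\Pi_\rho$ with $\eta(p)>0$. Then
\[
p^\inn_{r,\rho}-p^*\asymp r^{-2(\beta-1)/(\beta+1)} .
\]
\end{theorem}

\begin{proof}
Let $b:=1/(\beta-1)$, $\xi:=x-\Pi_\rho x$ and $F(a):=\gamma(\|\xi\|^2\leq a)$. We first recall the small ball estimate
\begin{equation}\label{smallball}
-\log F(a)\asymp a^{-b},\qquad a\to0 .
\end{equation}
Let $\Psi(\kappa):=-\log\int e^{-\kappa\|\xi\|^2/2}d\gamma$. It is half the sum of $\log(1+\kappa\lambda_j)$ over the omitted modes, so $\Psi(\kappa)\asymp\kappa^{1/\beta}$ for large $\kappa$. We have $F(a)\leq e^{\kappa a/2-\Psi(\kappa)}$. Under the probability measure proportional to $e^{-\kappa\|\xi\|^2/2}d\gamma$, the mean of $\|\xi\|^2$ is $O(\kappa^{1/\beta-1})$. If this mean is at most $a/2$, then $F(a)\geq\frac12e^{-\Psi(\kappa)}$. Taking for $\kappa$ a small, resp. large, multiple of $a^{-\beta b}$ gives \eqref{smallball}.

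We now work on the unit ball of the finite-dimensional range of $\Pi_\rho$. There the marginal of $1_B\,d\gamma$ has a Lebesgue density comparable to $F(1-\|x\|^2)$. Let $a:=\alpha r^{-2(\beta-1)/(\beta+1)}$ for a constant $\alpha>0$, so that $r\sqrt a=\alpha^{b+1/2}a^{-b}$.

{\em Upper bound.} Let $z$ be a minimizer. For small $c$, the ball of radius $ca$ around $(1-2ca)z$ lies in $\{p\leq p^*+a\}$, and its mass is at least $e^{-Ca^{-b}}$. Let $R:=\max_Bp-p^*$ and $l:=\lfloor r/\deg p\rfloor$. The square of $T_l(1+(2a-p+p^*)/R)$ is at least $\frac14e^{cr\sqrt a}$ on this ball, and at most $1$ where $p\geq p^*+2a$. So
\[
p^\inn_{r,\rho}-p^*\leq2a+4Re^{Ca^{-b}-cr\sqrt a}\leq3a
\]
for large $r$, provided $\alpha$ is large enough.

{\em Lower bound.} By \eqref{smallball} there is a constant $K$ such that $F(a)\leq e^{-ca^{-b}}F(Ka)$ for small $a$. Let $\sigma\in Q_{r,\rho}$ be a density, and let $\bar\sigma$ be its maximum on the ball $\|x\|^2\leq1-Ka$. By Markov's inequality for polynomials, $\sigma\geq\bar\sigma/2$ on a subset of this ball of volume at least $r^{-C}$. Hence $\bar\sigma F(Ka)\leq r^C$. Chebyshev's growth bound on lines through the origin gives $\sigma\leq\bar\sigma e^{Cr\sqrt{Ka}}$ on the unit ball. So the mass given by $\sigma$ to $\{1-\|x\|^2\leq a\}$ is at most $r^Ce^{Cr\sqrt{Ka}-ca^{-b}}$. This is less than $1/2$ for large $r$, provided $\alpha$ is small enough. Then \eqref{growth} gives $p^\inn_{r,\rho}-p^*\geq c_0a/2$.
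\end{proof}

\subsubsection{Example}

Take $n=1$ and $\beta=2$, so that $L=4$, and minimize the mean value $p(f)=c_0(f)=\int_Tf$. Here $p^*=-1$ and $\eta(p)=1/2$. For any fixed $\rho$ the error is of order $r^{-2/3}$. If instead $\rho/r\to\infty$, then
\[
p^\inn_{r,\rho}=-1+(1+o(1))\,\frac{\log^2r}{8r}.
\]

\subsection{Algebraic Sobolev POP}

\begin{theorem}\label{thm:algebraic}
Let $\gamma$ be a Mat\'ern measure and let $p(f)=\int_{T^n}P(f,D^{a_1}f,\ldots,D^{a_l}f)$. Suppose that the polynomial $P$ has coefficients in $C^\infty(T^n)$, that the derivatives have order at most $m'<m-n/2$, and that $\eta(p)>0$. Then $p^\inn_r-p^*\sim\eta(p)\,\eps(r)$.
\end{theorem}

\begin{proof}
A minimizer satisfies $z=-\nabla p(z)/(2\eta_z)$. Suppose that $z\in H^k(T^n)$ for some $k\geq m$. Since $H^{k-m'}(T^n)$ is an algebra, the Euler--Lagrange expression of $P$ at $z$ lies in $H^{k-2m'}(T^n)$. The gradient in $H$ is obtained from it with the Fourier multiplier $(1+|a|^2)^{-m}$, so $z\in H^{k+2(m-m')}(T^n)$. By induction $z$ is smooth. Hence $|z|_\gamma<\infty$, and Theorem \ref{thm:regular} applies.
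\end{proof}

\subsubsection{Example}

If the Lebesgue measure is replaced with a Dirac mass, the minimizers are no longer smooth and Theorem \ref{thm:main} is needed. Let $p(f)=f(0)$, and suppose that $\alpha:=2m/n-1$ lies in $(0,\beta)$. Then
\begin{equation}\label{point}
p_r^\inn-p^*\asymp\eps(r)+r^{-\alpha/(\beta-\alpha)} .
\end{equation}

Indeed, up to a positive factor $p(x)=-\scal zx$, where $\|z\|=1$, $\|z-\Pi_\rho z\|^2\asymp\rho^{-n\alpha}$ and $|\Pi_\rho z|_\gamma^2\asymp\rho^{n(\beta-\alpha)}$. To bound $\Delta(r)$ from above, take $h=(1-\eps(r/2))^{1/2}\Pi_\rho z$, with $\rho^{n(\beta-\alpha)}$ a small multiple of $r$. Conversely, every $h\in B_r$ satisfies
\[
2(p(h)-p^*)=1-\|h\|^2+\|h-z\|^2\geq\eps(r)+\|h-z\|^2
\]
and $\|h-z\|\geq\|z-\Pi_\rho z\|-C(r\rho^{-n\beta})^{1/2}$. Taking $\rho^{n(\beta-\alpha)}$ a large multiple of $r$ gives the lower bound.

By \eqref{point}, a smoother reference measure is not always better. For instance if $n/2<m<n$, the best Mat\'ern exponent for this problem is $\beta=2m/n$, and the error is then of order $r^{1-2m/n}$.

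\section{Conclusion}\label{sec:conclu}

We have found the asymptotic error of the inner moment-SOS hierarchy on a Sobolev ball, for centered Gaussian reference measures with subexponentially decaying spectrum and for Sobolev polynomials with positive Lagrange multipliers. For minimizers in the Cameron--Martin space, the error is the product of a number attached to the problem and a function attached to the measure. The lower bound holds for all non-negative polynomial densities and the upper bound uses one square. Hence no stronger positivity certificate for the density can improve the leading term.

Three cases remain open. If $\eta(p)=0$, for example at an interior minimizer, \eqref{limit} only says that the error is $o(\eps(r))$ and does not give its order. Spectra which violate \eqref{subexp} are not covered, because our estimates lose powers of $r$ which that assumption serves to absorb. Finally, we have not described the transition between Theorem \ref{thm:fixed} and Remark \ref{rem:rho}, when the harmonic degree grows slowly with $r$.

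\end{document}
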